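# A SHORT PROOF OF THE LARGE-BANDWIDTH LIMIT OF MOST INFORMATIVE COMPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jing, Lei, and Xia (2014) stated that, for a fixed sample, their estimated most informative components tend to the sample principal components as the bandwidth tends to infinity. We give a short, self-contained proof for every kernel that is continuous and nonzero at the origin. It uses one identity for the local linear weights and one bound on a weighted average of eigenvalues. Convergence is up to sign and, when eigenvalues are tied, up to the choice of eigenvectors. For a singular sample covariance matrix, it holds for as many components as the rank, after the directions are projected onto the span of the centered data and normalized. Examples show that the statement fails if these qualifications are simply omitted.

*Key words and phrases:* Dimension reduction, large bandwidth, local linear smoothing, most informative component, principal component analysis.

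## 1. Introduction

The principal components (PC) of Pearson (1901) and Hotelling (1933) summarize a multivariate sample by a few linear combinations of its variables. Several methods carry this idea to curved data, among them the principal curves of Hastie and Stuetzle (1989) and the kernel method of Schölkopf, Smola, and Müller (1998). Jing, Lei, and Xia (2014, JLX hereafter) kept the components linear, but allowed the data to depend on them nonlinearly. Each of their most informative components (MIC) is the linear combination from which the current residuals are best predicted, and the prediction is estimated by local linear smoothing.

Theorem 1 of JLX says that oversmoothing returns the classical method: with the sample fixed and the bandwidth tending to infinity, the $d$th estimated MIC tends to the $d$th sample PC. JLX supported this by noting that the smoother becomes a linear regression, a case treated in their Propositions 1 and 2. They did not write out the passage to the limit, in which the criterion, its minimizer, and the residuals from all earlier stages vary with the bandwidth.

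We prove the theorem directly, without those propositions. The only result quoted is the singular value decomposition. We assume that the kernel is continuous and nonzero at the origin, as is the Epanechnikov kernel used by JLX. Tied eigenvalues and singular samples are allowed, with convergence understood up to the resulting non-uniqueness of the directions and for as many components as the rank. The proof is in the appendix.

## 2. Definition of the Estimated Components

Let $X$ be the $n\times p$ matrix with rows $X_1^\top,\ldots,X_n^\top$, centered so that $\mathbf 1^\top X=0$. The variables may be standardized, but need not be. Let $r\ge1$ be the rank of $X$, and let $\lambda_1\ge\cdots\ge\lambda_r>0$ be the nonzero eigenvalues of $X^\top X$. We call $(\theta_1,\ldots,\theta_r)$ a *PC basis* if these vectors are orthonormal and $X^\top X\theta_k=\lambda_k\theta_k$ for each $k$. For a vector or matrix $A$, write $\|A\|^2=tr(A^\top A)$.

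A unit vector $\beta$ is *admissible* if $X\beta\neq0$; otherwise the smoother below is $0/0$. For admissible $\beta$, let

$$z=X\beta,\qquad v(\beta)=\frac{X\beta}{\|X\beta\|}$$

be its vectors of scores and normalized scores. Given a kernel $K$ and a bandwidth $b$, put $K_b(t)=K(t/b)/b$. The local linear weights in (4.1) of JLX, evaluated at $z_j$, are

$$w_{ji}=K_b(z_i-z_j)\Big\{s_j^{(2)}-s_j^{(1)}\frac{z_i-z_j}{b}\Big\},\qquad s_j^{(k)}=\frac1n\sum_{\ell=1}^nK_b(z_\ell-z_j)\Big(\frac{z_\ell-z_j}{b}\Big)^k. \tag{2.1}$$

The smoother matrix $H_b(\beta)$ has $(j,i)$ entry $w_{ji}/\sum_\ell w_{j\ell}$.

Starting from $R_0=X$, the $d$th estimated MIC direction $\hat\beta_d$ minimizes

$$Q_d(\beta)=\|\{I-H_b(\beta)\}R_{d-1}\|^2$$

over admissible $\beta$, and the next residual matrix is $R_d=\{I-H_b(\hat\beta_d)\}R_{d-1}$. No orthogonality is imposed on the directions. Centering has cost no generality, because $H_b(\beta)$ depends only on differences of observations and its rows sum to one.

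So that attainment of the minimum is not an issue, we allow any admissible $\hat\beta_d$ with

$$Q_d(\hat\beta_d)\le\inf_\beta Q_d(\beta)+\varepsilon_b,\qquad\text{where }\varepsilon_b\to0\text{ as }b\to\infty. \tag{2.2}$$

This includes every choice of exact minimizers.

## 3. Connection with Earlier Arguments

The ingredients of our proof are classical. For a fixed design, the local linear fit tends to the least squares line as $b\to\infty$; see Fan and Gijbels (1996). The least squares optimality of PCs goes back to Pearson (1901) and Eckart and Young (1936), and its formulation as linear prediction to Rao (1964) and Darroch (1965). Removing one component at a time is due to Hotelling (1933). Merola and Chen (2019) give a recent account in terms of the variance that a score vector explains in a residual matrix.

Two results are close in spirit to the theorem of JLX. Girard and Iovleff (2011, Proposition 1) recovered PCs from their auto-associative algorithm by taking linear regression functions and the projected variance as index. There the directions are constrained to be orthogonal and no limit is taken. Alvarez (2026, Theorem 3) obtained the large-bandwidth limit of Gaussian kernel PCA for simple eigenvalues by analytic perturbation theory. Both concern other estimators, and we know of no argument for the MIC limit besides the one indicated by JLX.

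That argument has three layers. Proposition 1 of JLX solves the linear problem for $d$ directions jointly, using a trace calculation, two matrix square roots, and the trace inequality of Fan (1949). Their Proposition 2 deduces the sequential version by a change of coordinates at each stage. A convergence argument for the successive minimizers must then be added.

The second layer also needs a repair. It treats a linear predictor as unchanged when the part of the index uncorrelated with the response is deleted. But for uncorrelated standardized $U$ and $V$, the best linear predictor of $V$ from $U+V$ is $(U+V)/2$, not $V$.

We replace the three layers by one induction on the normalized scores. In these terms, the variation explained in the limit at stage $d$ is a weighted average of

$$0,\ldots,0,\lambda_d,\ldots,\lambda_r .$$

The estimator must do as well as the single competitor $\theta_d$, so all the weight falls on the value $\lambda_d$. This one comparison identifies the limit as an eigenvector and shows that it is orthogonal to the earlier limits.

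## 4. Limit of the Estimated Components

Let $\tilde\beta_d$ be the orthogonal projection of $\hat\beta_d$ onto the row space of $X$, rescaled to unit length. It defines the same component of the sample, since $v(\tilde\beta_d)=v(\hat\beta_d)$. If the sample covariance matrix is nonsingular, then $r=p$ and $\tilde\beta_d=\hat\beta_d$.

**Theorem 1.** *Fix a sample whose centered data matrix has rank $r\ge1$, and suppose $K$ is continuous at $0$ with $K(0)\ne0$. Then $H_b(\beta)$ is defined for all admissible $\beta$ once $b$ is large. For any estimators satisfying* (2.2)*, the distance from $(\tilde\beta_1,\ldots,\tilde\beta_r)$ to the set of PC bases tends to zero as $b\to\infty$.*

*In particular, if the sample covariance matrix is nonsingular and $\lambda_d$ is a simple eigenvalue with unit eigenvector $\theta_d$, then*

$$\min\{\|\hat\beta_d-\theta_d\|,\ \|\hat\beta_d+\theta_d\|\}\to0 .$$

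The other eigenvalues need not be simple in the last assertion. The kernel need not be symmetric, nonnegative, differentiable, or compactly supported.

**Remark 1.** Step 2 of the proof also gives the population results. Let $Y$ be a centered random vector with nonsingular covariance matrix $\Sigma$, and let $Z=\Sigma^{-1/2}Y$. For a unit vector $v$, the residual of $A^\top Z$ after linear regression on $v^\top Z$ is $\{(I-vv^\top)A\}^\top Z$, whose mean squared norm is $\|(I-vv^\top)A\|^2$. So Step 2 applies with $\Sigma^{1/2}$ in place of $X$ and $v(\beta)v(\beta)^\top$ in place of $H_b(\beta)$, and shows that the successive best linear predicting directions form a PC basis. If $E(Y|\ell^\top Y)$ is linear in $\ell^\top Y$ for every $\ell$, all residuals remain linear in $Y$, and these directions are the population MICs. For nonsingular $\Sigma$, this recovers the first assertion of Proposition 2 of JLX and their Proposition 3.

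## 5. Role of the Conditions

JLX stated their theorem without explicit conditions. Three examples explain the form given above.

**Example 1** (Ties)**.** For the four points $(\pm1,\pm1)^\top$ we have $X^\top X=4I$, so every unit vector is a first PC direction. With the uniform kernel on $[-1,1]$ and $b>2\sqrt2$, the smoother is exactly least squares and $Q_1\equiv4$. Thus $\hat\beta_1$ can be chosen to oscillate with $b$, and only convergence to the set of PC bases can be asserted.

**Example 2** (Singular samples)**.** Let $X$ have two identical nonzero columns, so that $r=1$ and $\theta_1=(1,1)^\top/\sqrt2$. By (2.1), $\sum_iw_{ji}(z_i-z_j)=0$, and hence $H_b(\beta)z=z$. For admissible $\beta$, both columns of $X$ are multiples of $z$. Therefore $Q_1\equiv0$, $R_1=0$, and $Q_2\equiv0$, so $\hat\beta_1=\hat\beta_2=(1,0)^\top$ is a valid choice for all large $b$. Neither the projection nor the restriction to $r$ components can be removed.

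**Example 3** (A kernel vanishing at the origin)**.** Take the symmetric density $K(t)=3t^2/2$ on $[-1,1]$ and the sample $(1,0)^\top$, $(0,1)^\top$, $(-1,-1)^\top$. Here $\lambda_1=3$, $\lambda_2=1$, and $\theta_1=(1,1)^\top/\sqrt2$. For $b>\sqrt5$, the smoother is defined exactly when $z_1,z_2,z_3$ are distinct, and it predicts each observation by the line through the other two. Thus $Q_1$ does not depend on $b$, and the third residual is

$$X_3-X_1-\frac{z_3-z_1}{z_2-z_1}(X_2-X_1).$$

As $\beta\to\pm\theta_1$, we have $z_2-z_1\to0$ and $|z_3-z_1|\to3/\sqrt2$, so $Q_1(\beta)\to\infty$. Hence $\hat\beta_1$ stays away from $\pm\theta_1$, and some condition on $K$ at the origin is needed.

## 6. Conclusion

For kernels that are continuous and nonzero at the origin, the large-bandwidth limit in Theorem 1 follows from comparing each estimated direction with one PC direction. The form of the smoother enters only through the uniform limit (A.1) below, so any other linear smoother with that limit gives the same conclusion. The sample is fixed throughout, and we make no claim about limits in which $n$ and $b$ grow together.

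## Appendix: Assumptions and Proofs

We use only (2.2) and the assumption that $K$ is continuous and nonzero at $0$.

**Proof of Theorem 1.** *Step 1: the smoother.* Write $v=v(\beta)$ and $\kappa_{ji}=K\{(z_i-z_j)/b\}/K(0)$. Combining the two sums in (2.1) gives

$$\frac{nb^4}{K(0)^2\|z\|^2}\,w_{ji}=\kappa_{ji}\sum_{\ell=1}^n\kappa_{j\ell}(v_\ell-v_j)(v_\ell-v_i).$$

Since $|z_i-z_j|\le\|X_i-X_j\|$, each $\kappa_{ji}\to1$ uniformly in $\beta$. Since $\sum_\ell v_\ell=0$ and $\sum_\ell v_\ell^2=1$, the right side tends uniformly to $1+nv_iv_j$, whose sum over $i$ is $n$. Thus, for large $b$, $H_b(\beta)$ is defined for every admissible $\beta$, and

$$H_b(\beta)\to n^{-1}\mathbf 1\mathbf 1^\top+v(\beta)v(\beta)^\top\quad\text{uniformly over admissible }\beta. \tag{A.1}$$

*Step 2: the directions.* The unit sphere of the row space of $X$ is compact, and $v(\cdot)$ is continuous on it. It therefore suffices to take a sequence $b\to\infty$ along which $\tilde\beta_d\to\beta_d^*$ for all $d\le r$, and to show that $(\beta_1^*,\ldots,\beta_r^*)$ is a PC basis. Along this sequence, $v(\hat\beta_d)\to v(\beta_d^*)$.

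Each PC basis gives a singular value decomposition $X=\sum_{k=1}^r\lambda_k^{1/2}u_k\theta_k^\top$, where the vectors $u_k=v(\theta_k)$ form an orthonormal basis of the column space of $X$. We show by induction on $d=0,\ldots,r$ that, for some PC basis,

$$\beta_k^*=\theta_k\ \text{ for all }k\le d,\qquad\text{and}\qquad R_d\to\sum_{k>d}\lambda_k^{1/2}u_k\theta_k^\top. \tag{A.2}$$

For $d=0$, any PC basis will do. Suppose (A.2) holds for $d-1$, and let $A=\lim R_{d-1}$. Then $\mathbf 1^\top A=0$, so (A.1) gives, uniformly in $\beta$,

$$Q_d(\beta)\to\|(I-vv^\top)A\|^2=\|A\|^2-\sum_{k\ge d}\lambda_k(u_k^\top v)^2,\qquad v=v(\beta).$$

Put $c_k=u_k^\top v(\beta_d^*)=\lambda_k^{1/2}\theta_k^\top\beta_d^*/\|X\beta_d^*\|$, so that $\sum_{k=1}^rc_k^2=1$. Letting $b\to\infty$ in $Q_d(\hat\beta_d)\le Q_d(\theta_d)+\varepsilon_b$ gives the first inequality in

$$\lambda_d\le\sum_{k\ge d}\lambda_kc_k^2\le\lambda_d\sum_{k\ge d}c_k^2\le\lambda_d .$$

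Equality holds throughout and $\lambda_d>0$, so $c_k=0$ unless $k\ge d$ and $\lambda_k=\lambda_d$. Hence $\beta_d^*$ is a unit vector in the span of $\{\theta_k:k\ge d,\ \lambda_k=\lambda_d\}$. Choose the orthonormal basis of this span anew so that $\theta_d=\beta_d^*$. This leaves $A=X-\sum_{k<d}\lambda_k^{1/2}u_k\theta_k^\top$ unchanged, and (A.1) gives

$$R_d=\{I-H_b(\hat\beta_d)\}R_{d-1}\to(I-u_du_d^\top)A=\sum_{k>d}\lambda_k^{1/2}u_k\theta_k^\top .$$

This is (A.2) for $d$, and the case $d=r$ shows that $(\beta_1^*,\ldots,\beta_r^*)$ is a PC basis. The last assertion of the theorem follows because, when $\lambda_d$ is simple, the $d$th vector of every PC basis is $\pm\theta_d$. ∎
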